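# On the influence of the number of steps on the convergence region of multi-point iterative methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article examines how the outcome of the $k$-step Newton method with frozen derivative depends on $k$, when the equation and the starting point are fixed. We give a polynomial system in $\mathbb R^2$, with a single real solution, for which every set of positive integers is the set of successful $k$ for some starting point. For every complex polynomial of degree $d\ge2$ with simple zeros, we show that the convergence regions of a zero for two different large values of $k$ are never nested. Moreover, for almost every starting point whose chord sequence tends to infinity, the method finds each zero for a set of $k$ of positive density. This density is independent of the point and lies between $1/(2d-2)$ and $1/2$. For a cubic it equals $(\pi+\alpha)/(4\pi)$, where $\alpha$ is the corresponding angle of the triangle of zeros.

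**AMS Subject Classification:** 65H05, 65J15, 37F10.

**Key Words:** Multi-point iterative methods; frozen derivative; convergence region; polynomial vector field; uniform distribution.

## 1 Introduction

Throughout, $\mathcal H:\Omega\subset\mathcal X\to\mathcal Y$ is a continuously Fréchet differentiable operator between Banach spaces, with $\Omega$ open. We write $U(x,\rho)$ and $\bar U(x,\rho)$ for open and closed balls. To solve
$$\mathcal H(x)=0,\tag{1.1}$$
one may reuse each derivative in Newton's method $k$ times. With
$$g_x(y)=y-\mathcal H'(x)^{-1}\mathcal H(y),\qquad S_k(x)=g_x^{\,k}(x),$$
where the exponent denotes iteration, this gives the method
$$u_{n+1}=S_k(u_n),\qquad n=0,1,2,\dots\tag{1.2}$$
of Traub [16] and Shamanskii [15], which has order $k+1$. The *convergence region* $A_k(x_*)$ of a solution $x_*$ consists of those $u_0$ for which (1.2) is well defined and tends to $x_*$. For fixed $x$, we call $\{S_k(x)\}_{k\ge0}$ the *chord sequence* of $x$.

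The Kantorovich hypothesis gives convergence for all $k$ at once [6, 12]. Argyros and George [1] derived local and semi-local criteria from center-Lipschitz conditions. Their motivation was the common view that a higher order usually comes with a smaller convergence region. Sufficient conditions cannot decide whether the regions themselves behave in this way, so we ask:

*For a given starting point, which values of $k$ succeed, and which solutions do they find?*

As a first example, take $f(x)=x^3+x+1$ and $u_0=0$. The chord sequence is $0,-1,0,-1,\dots$, so (1.2) stalls at $0$ for even $k$. For odd $k$ we get $u_1=-1$. If $r$ is the real zero and $-1\le x\le y\le r$, the mean value theorem gives $0\le r-g_x(y)\le\frac34(r-y)$. Hence the method solves the equation exactly when $k$ is odd.

In general the answer depends on the chord sequence. If it converges to a solution with invertible derivative, all large $k$ find that solution (Lemma 2.1). We prove the following about the other cases.

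1. When the chord sequence is merely bounded, the set of successful $k$ can be completely arbitrary, even for one fixed polynomial system (Theorem 2.2 and Corollary 2.3).
2. For every complex polynomial of degree $d\ge2$ with simple zeros, points whose chord sequence tends to infinity rule out every inclusion between $A_k(r)$ and $A_{k'}(r)$ for large $k\ne k'$ (Theorem 4.2).
3. From almost every such point, each zero is found with a definite positive frequency as $k$ varies. For $z^d-\xi$, the outcomes have the block frequencies of a fair $d$-sided die (Theorem 4.3 and Corollary 4.4).

The closest earlier work concerns basins of attraction. Methods of different orders were compared numerically in [14, 17], and the passage from $k=1$ to $k=2$ was studied in [5]. Buff and Henriksen [3] treated König's methods of arbitrary order. There the iteration function tends to the nearest zero as the order grows, when that zero is unique, so the outcome stabilizes. In [8], all zeros are found by fixing the method and varying the starting point, whereas here the point is fixed. We know of no earlier results of types 1–3 for method (1.2).

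Section 2 treats bounded chord sequences. Section 3 analyzes distant starting points, and Section 4 applies this analysis to escaping chord sequences. Examples follow in Section 5.

## 2 Local convergence and prescribed outcomes

We need a convergence ball that does not depend on $k$. Results of this kind are standard; compare [1, Theorem 2.1].

**LEMMA 2.1** *Suppose that $\mathcal H(x_*)=0$, that $\mathcal H'(x_*)$ is invertible, and that*
$$\|\mathcal H'(x_*)^{-1}(\mathcal H'(y)-\mathcal H'(x_*))\|\le\tfrac14\quad\text{on }\bar U(x_*,s)\subset\Omega.\tag{2.1}$$
*Then $\|g_x(y)-x_*\|\le\frac23\|y-x_*\|$ for $x,y$ in this ball. In particular, $\bar U(x_*,s)\subset A_k(x_*)$ for every $k\ge1$.*

**Proof.** The Banach lemma gives $\|\mathcal H'(x)^{-1}\mathcal H'(x_*)\|\le\frac43$. Now apply (2.1) twice in
$$g_x(y)-x_*=\mathcal H'(x)^{-1}\int_0^1\big[\mathcal H'(x)-\mathcal H'(x_*+t(y-x_*))\big](y-x_*)\,dt.\qquad\square$$

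Under a center-Lipschitz condition with constant $L_0$, any ball in $\Omega$ of radius $s\le1/(4L_0)$ about $x_*$ will do.

For $f\in C^1(\mathbb R)$ we use the conditions (A):

(a1) $Z$ is a finite set of at least two simple zeros of $f$, with diameter $D$, and (2.1) holds at each $r\in Z$ with a common radius $s>0$. Set
$$I_r=[r-s,r+s],\qquad \kappa=\frac{3s}{4(D+2s)}\min_{r\in Z}|f'(r)|.$$

(a2) For each $r\in Z$ there is a compact interval $J_r$ such that $0<|f'|\le\kappa$ on $J_r$ and $S_1(J_r)\supset I_r$.

**THEOREM 2.2** *Under the conditions (A), for every sequence $\sigma_1,\sigma_2,\dots$ in $Z$ there is $u_0\in J_{\sigma_1}$ such that $u_0\in A_k(\sigma_k)$ for all $k\ge1$.*

**Proof.** Let $I$ be the convex hull of the intervals $I_r$, and let $x\in J_{\sigma_1}$. On $I_r$ we have
$$|g_x'|\ge\frac{3|f'(r)|}{4\kappa}-1\ge\frac{D+s}{s}=:\Lambda>1.$$
Since $g_x(r)=r$, it follows that $g_x(I_r)\supset I$. So $g_x$ has an inverse branch $\psi_{r,x}:I\to I_r$. This branch has Lipschitz constant at most $1/\Lambda$ and depends continuously on $x$. Therefore
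$$p(x)=\lim_{n\to\infty}\psi_{\sigma_1,x}\circ\cdots\circ\psi_{\sigma_n,x}(\sigma_{n+1})$$
exists uniformly on $J_{\sigma_1}$, is continuous, and satisfies $g_x^{\,k-1}(p(x))\in I_{\sigma_k}$ for all $k\ge1$.

The function $p$ takes values in $I_{\sigma_1}$, while $S_1$ attains both endpoints of that interval. Hence $S_1(u_0)=p(u_0)$ for some $u_0\in J_{\sigma_1}$. Then $S_k(u_0)\in I_{\sigma_k}$ for all $k$, and Lemma 2.1 applies. $\square$

**COROLLARY 2.3**

*(a) Let $h$ be a real polynomial with $h(0)\ne0$ and with at least two real zeros, all of them simple. For all small $\varepsilon>0$, the polynomial $f(x)=(x^2+\varepsilon)h(x)$ satisfies (A), with $Z$ the set of all its real zeros. For $h(x)=x^2-1$ one may take $\varepsilon=1/100$.*

*(b) The operator*
$$\mathcal H(x,w)=\big((x^2-1)(x^2+\tfrac1{100}),\ (1+x)w-2\big)$$
*has the single zero $(1,1)$ in $\mathbb R^2$. For every set $\Sigma$ of positive integers there is $u_0\in\mathbb R^2$ from which (1.2) converges to this zero if and only if $k\in\Sigma$.*

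**Proof.** (a) As $\varepsilon\to0$, we have $f\to x^2h$ locally in $C^1$. So (a1) holds with a fixed $s<\min_Z|r|$ and with $\kappa$ bounded away from zero. On compact sets of $t$ avoiding $-h'(0)/(2h(0))$ we have, uniformly,
$$f'(\varepsilon t)=\varepsilon\big(2th(0)+h'(0)+o(1)\big),\qquad S_1(\varepsilon t)\to-\frac{h(0)}{2th(0)+h'(0)}.$$
Since $0\notin I_r$, the limit function maps some compact interval onto a neighborhood of $I_r$. Multiplying that interval by $\varepsilon$ gives $J_r$.

In the explicit case take $s=1/25$. Then $|f''|<11$ on $I_{\pm1}$ and $|f'(\pm1)|=2.02$, so (a1) holds with $\kappa>0.029$. On $J_{-1}=[0.004,0.01]$ we have $0<|f'|<0.02$. Also $S_1(0.004)<-1.2$ and $S_1(0.01)>-0.6$. By symmetry we may take $J_1=-J_{-1}$.

(b) Choose the first coordinate of $u_0$ by Theorem 2.2, with $\sigma_k=1$ exactly when $k\in\Sigma$. The second coordinate is arbitrary. The derivative is triangular and is invertible at $u_0$, and the first coordinate follows the scalar method. So for $k\notin\Sigma$ the iteration either breaks down or has first coordinate tending to $-1$.

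Let $k\in\Sigma$ and $n\ge1$, and write $g_{u_n}^{\,i}(u_n)=(x_i,1+e_i)$. By Lemma 2.1, $|x_i-1|\le\delta_n\le1/25$, where $\delta_n\to0$. In particular, the iteration is well defined. Its second row reads
$$(1+x_0)e_{i+1}=(x_0-x_i)e_i-(x_i-1)-(1+e_0)(x_{i+1}-x_i).$$
Thus $|e_{i+1}|\le\delta_n(2|e_i|+2|e_0|+3)$, and induction gives $|e_i|\le5\delta_n(1+|e_0|)$ for $i\ge1$. The errors in the second coordinate of $u_n$ are therefore bounded, and then they tend to zero. $\square$

**REMARK 2.4** By part (b), success or failure for some values of $k$ implies nothing in general about any other value. Coding by inverse branches is a classical device, applied to the successive Newton iterates in [13]. Here the symbols record the limits of infinitely many different methods.

## 3 Convergence from distant points

In Sections 3 and 4, $f$ is a complex polynomial of degree $d\ge2$ with simple zeros, and $Z$ is its zero set. We take $f$ monic, which does not affect (1.2).

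Define the scalar sequences
$$a_0=1,\qquad a_{j+1}=a_j-\frac{a_j^d}{d},\qquad \ell_j=\log\frac1{a_j}.$$
Then $a_j$ decreases to zero and $a_{j+1}^{1-d}-a_j^{1-d}\to(d-1)/d$. Hence
$$a_j^{1-d}\sim\frac{d-1}{d}\,j,\qquad \ell_j\sim\frac{\log j}{d-1}.\tag{3.1}$$

For $\theta\in\mathbb T=\mathbb R/2\pi\mathbb Z$, consider the differential equation
$$\dot y=-e^{-i(d-1)\theta}f(y).\tag{3.2}$$
A zero $r$ is a sink precisely when $\operatorname{Re}\big(e^{-i(d-1)\theta}f'(r)\big)>0$. Near infinity, the relation
$$\int_y^\infty\frac{dz}{f(z)}=\frac{\zeta(y)^{1-d}}{d-1}$$
defines a conformal coordinate $\zeta(y)=y+O(1)$. In the variable $w=e^{-i\theta}\zeta(y)$, equation (3.2) becomes $\dot w=-w^d$, so
$$w(t)^{1-d}=w(0)^{1-d}+(d-1)t.\tag{3.3}$$
Let $\gamma_\theta$ be the maximal trajectory with $w(t)=((d-1)t)^{-1/(d-1)}>0$ for small $t>0$. The trajectories of (3.2) issuing from infinity are exactly the $d-1$ curves $\gamma_{\theta+2\pi j/(d-1)}$.

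We use two facts from the theory of Douady, Estrada and Sentenac; see [2, Section 2, in particular Definitions 2.6–2.7 and Remark 2.10]. They hold for every complex polynomial vector field of degree at least two with simple zeros. The normalization in [2] is reached by an affine change of variable.

(F1) A trajectory issuing from infinity either tends to a sink or returns to infinity in finite time.

(F2) Every sink is the limit of at least one trajectory issuing from infinity.

Let $\nu$ be normalized Lebesgue measure on $\mathbb T$, and set
$$\Theta_r=\{\theta:\gamma_\theta(t)\to r\text{ as }t\to\infty\},\qquad\omega_r=\nu(\Theta_r).$$

**LEMMA 3.1**

*(a) Each $\Theta_r$ is a finite union of open arcs, and together these sets omit only finitely many points. Thus $\sum_r\omega_r=1$.*

*(b) For every $r\in Z$, $\ \frac1{2(d-1)}\le\omega_r\le\frac12$.*

*(c) If $d=3$, then $\omega_r=(\pi+\alpha_r)/(4\pi)$, where $\alpha_r$ is the angle at $r$ of the possibly degenerate triangle $Z$.*

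*(d) If $Z\subset\mathbb R$, then $\omega_r=\frac1{2(d-1)}$ at the two extreme zeros and $\omega_r=\frac1{d-1}$ at the others.*

**Proof.** (a) Attraction to a sink persists under small perturbations, so the disjoint sets $\Theta_r$ are open. If $\gamma_\theta$ returns to infinity at time $T>0$, the residue theorem gives
$$-Te^{-i(d-1)\theta}=\int_{\gamma_\theta}\frac{dy}{f(y)}=\pm2\pi i\sum_{r\in Z'}\frac1{f'(r)}\tag{3.4}$$
for some $Z'\subset Z$. This is possible for only finitely many $\theta$. Now use (F1).

(b) Equation (3.2) depends only on $\beta=(d-1)\theta\in\mathbb T$. Let $n_r(\beta)$ count its trajectories from infinity to $r$. Then
$$\omega_r=\frac1{2\pi(d-1)}\int_0^{2\pi}n_r(\beta)\,d\beta.$$
The zero $r$ is a sink on the open half circle $C_r$ centered at $\arg f'(r)$. By (F1) and (F2), $1\le n_r\le d-1$ on $C_r$ and $n_r=0$ elsewhere.

(c) Write $Z=\{r,r',r''\}$. Since $\sum_Z1/f'=0$, for almost every $\beta$ there are one or two sinks, the other zeros are sources, and both trajectories from infinity end at sinks. By (F2), $n_r=2$ when $r'$ and $r''$ are both sources, and $n_r=1$ on the rest of $C_r$. Because
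$$\frac{f'(r')}{f'(r'')}=-\frac{r'-r}{r''-r},$$
the centers of $C_{r'}$ and $C_{r''}$ are $\pi-\alpha_r$ apart. Their complements therefore meet in a set of length $\alpha_r$, and $\int n_r=\pi+\alpha_r$.

(d) By (3.4), a return to infinity requires $\cos\beta=0$. Hence $n_r$ is constant on $C_r$, and we may evaluate it at $\beta=0$ or $\beta=\pi$, where the field is real. A real trajectory from infinity cannot pass an extreme zero. So an inner zero receives a nonreal trajectory together with its conjugate, which gives $\omega_r\ge1/(d-1)$. These bounds, with those from (b) for the extreme zeros, add up to $1$. All of them are therefore equalities. $\square$

**LEMMA 3.2** *There are constants $C$ and $R_0$, depending only on $f$, such that for $j,n\ge0$ and $k\ge1$,*
$$|S_j(x)-a_jx|\le C\quad\text{if }a_j|x|\ge R_0,\tag{3.5}$$
$$|S_k^{\,n}(x)-a_k^nx|\le dC\quad\text{if }a_k^n|x|\ge R_0+dC.\tag{3.6}$$

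**Proof.** Put $P_x(y)=y-y^d/(dx^{d-1})$. Then $P_x(a_jx)=a_{j+1}x$ and $P_x'(a_jx)=1-a_j^{d-1}\ge0$. For large $|x|$ and $1\le|y|\le2|x|$, we have
$$g_x(y)-P_x(y)=O(|y/x|^{d-1}),\qquad |P_x''(y)|=(d-1)\frac{|y|^{d-2}}{|x|^{d-1}}.$$
So there are $c$ and $R_*$, depending only on $f$, such that
$$|g_x(a_jx+e)-a_{j+1}x|\le(1-a_j^{d-1})|e|+c\,a_j^{d-1}\Big(1+\frac{|e|^2}{a_j|x|}\Big)$$
whenever $a_j|x|\ge R_*$ and $|e|\le a_j|x|/2$. Take $C=2c$ and $R_0=\max\{R_*,2C,C^2\}$. If $|e|\le C$ and $a_j|x|\ge R_0$, the right side is at most $C$. This proves (3.5) by induction.

For (3.6), suppose that $x_i=S_k^{\,i}(x)$ satisfies $|x_i-a_k^ix|\le dC$ for some $i<n$. Then $a_k|x_i|\ge R_0$. Since $a_k\le1-1/d$, estimate (3.5) gives $|x_{i+1}-a_k^{i+1}x|\le C+a_kdC\le dC$. $\square$

**LEMMA 3.3** *Let $\theta\in\Theta_r$ and put $\gamma_\theta(\infty)=r$. Suppose that*
$$z_m\to\infty,\qquad\arg z_m\to\theta,\qquad k_m/|f'(z_m)|\to t\in(0,\infty].$$
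*Then $S_{k_m}(z_m)\to\gamma_\theta(t)$.*

**Proof.** Write $g_{z_m}(y)=y-\Delta_m\lambda_mf(y)$, where $\Delta_m=1/|f'(z_m)|\to0$ and $\lambda_m\to e^{-i(d-1)\theta}$. This is an Euler step of length $\Delta_m$ for a field that converges to (3.2).

First let $t<\infty$. Fix a large $M>R_0$, and let $j_m$ be the last index with $a_{j_m}|z_m|\ge M$. Then $a_{j_m}|z_m|\to M$, and (3.1) gives
$$j_m\Delta_m\to t_M:=\frac{M^{1-d}}{d-1}<t.$$
By (3.5), $S_{j_m}(z_m)$ lies in $Q_M=\bar U(Me^{i\theta},C+1)$ for large $m$.

On $Q_M$ we have $w=M+O(1)$. Fix a small $t_0\in(0,t)$. By (3.3), the image of $Q_M$ under the flow at time $t_0$ shrinks to $\gamma_\theta(t_0)$ as $M\to\infty$. By continuous dependence, for large $M$ the flow from $Q_M$ exists on $[0,t]$, and at time $t-t_M$ it lies within $\varepsilon_M$ of $\gamma_\theta(t)$, where $\varepsilon_M\to0$.

For fixed $M$, the Euler polygons converge to the flow uniformly on $Q_M\times[0,t]$. Since $(k_m-j_m)\Delta_m\to t-t_M$, we obtain
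$$\limsup_m|S_{k_m}(z_m)-\gamma_\theta(t)|\le\varepsilon_M.$$
Letting $M\to\infty$ settles this case.

Now let $t=\infty$, and put $q(y)=f(y)/(y-r)$. Since $r$ is a sink, $\operatorname{Re}(e^{-i(d-1)\theta}q)>0$ on $\bar U(r,\rho)$ for every small $\rho$. For large $m$ we then have $|1-\Delta_m\lambda_mq|\le1$ on this disc, so $g_{z_m}$ maps the disc into itself. Choose a finite $t'$ with $\gamma_\theta(t')\in U(r,\rho)$. By the first case, for large $m$ the chord sequence of $z_m$ is in the disc at step $\lfloor t'/\Delta_m\rfloor\le k_m$. It is therefore still there at step $k_m$. $\square$

**THEOREM 3.4** *For each compact $K\subset\Theta_r$ there is a constant $B$, independent of $k$, such that*
$$|x|\ge1,\quad\arg x\in K,\quad\operatorname{dist}(\log|x|,\ell_k\mathbb Z)\ge B\quad\Longrightarrow\quad x\in A_k(r).$$

**Proof.** Otherwise there are $x_m\notin A_{k_m}(r)$ with $|x_m|\ge1$, with $\arg x_m\to\theta\in K$, and with the displayed distance tending to infinity. This forces $k_m\to\infty$. For $n_m=\lfloor\log|x_m|/\ell_{k_m}\rfloor$ we have
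$$a_{k_m}^{n_m}|x_m|\to\infty,\qquad a_{k_m}^{n_m+1}|x_m|\to0.$$
By (3.6), the points $z_m=S_{k_m}^{\,n_m}(x_m)$ satisfy $z_m\to\infty$, $\arg z_m\to\theta$ and $a_{k_m}|z_m|\to0$. By (3.1),
$$\frac{k_m}{|f'(z_m)|}\sim\frac{(a_{k_m}|z_m|)^{1-d}}{d-1},\tag{3.7}$$
which tends to infinity. Lemma 3.3 gives $S_{k_m}(z_m)\to r$. By Lemma 2.1, $x_m\in A_{k_m}(r)$ for large $m$, a contradiction. $\square$

**REMARK 3.5** Comparing a map close to the identity with a polynomial vector field is a familiar technique for parabolic bifurcations [4]. Rotations of such fields, and the role of the periods in (3.4), are studied in [9].

## 4 Convergence from escaping points

Define the *escape set*, and a circle map for each of its points, by
$$E=\{x:f'(x)\ne0,\ S_k(x)\to\infty\text{ as }k\to\infty\},\qquad T_x(\theta)=d\theta-\arg(-f'(x)).$$
The next lemma adapts the Böttcher coordinate construction that Douady and Hubbard used in parameter space [7].

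**LEMMA 4.1** *The set $E$ is open and contains a punctured neighborhood of every zero of $f'$. On a small disc $V$ about any point of $E$, there are holomorphic functions $\Psi$ and $b$ such that $\Psi$ is nonconstant, $\operatorname{Re}\Psi>0$, $e^{(d-1)b}=-f'$, and*
$$S_k(x)=\exp\big(d^k\Psi(x)+b(x)+o(1)\big)\quad\text{uniformly on }V.\tag{4.1}$$

**Proof.** As $x$ approaches a zero of $f'$, we have $S_1(x)\to\infty$. Also $|g_x(y)|\ge|f(y)|-|y|\ge2|y|$ when $0<|f'(x)|\le1$ and $|y|$ is large. This gives the punctured neighborhoods.

Near any point where $f'\ne0$, there is $R$ such that for $|y|>R$,
$$|g_x(y)|\ge2|y|,\qquad g_x(y)=-\frac{y^d}{f'(x)}e^{\eta(x,y)},$$
with $\eta$ holomorphic and uniformly $O(1/|y|)$. Hence $E$ is open, and a chord sequence that does not tend to infinity is bounded.

Take $V$ and $j$ with $|S_j|>R$ on $V$. Choose holomorphic $b$ and $L_j$ with $e^{(d-1)b}=-f'$ and $S_j=e^{L_j+b}$. For $k\ge j$ define
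$$L_{k+1}(x)=dL_k(x)+\eta(x,S_k(x)).$$
Then $S_k=e^{L_k+b}$, and the last term is uniformly $O(2^{-k})$. So $\Psi=\lim d^{-k}L_k$ exists and $L_k-d^k\Psi\to0$ uniformly, which is (4.1). The function
$$G=\lim_k d^{-k}\log^+|S_k|$$
equals $\operatorname{Re}\Psi$ on $V$, so it is harmonic on $E$. It is positive there by (4.1), since $S_k\to\infty$.

If $\Psi$ were constant, $G$ would be a positive constant on a component $W$ of $E$. By Lemma 2.1, $W$ is not dense in $\mathbb C$, so its boundary is infinite. Choose $x'\in\partial W$ with $f'(x')\ne0$. Then $x'\notin E$, so its chord sequence is bounded. For $x$ near $x'$ we have $\log^+|g_x(y)|\le d\log^+|y|+c$ for all $y$, and hence
$$G(x)\le d^{-k}\big(\log^+|S_k(x)|+c\big).$$
Letting $x\to x'$ in $W$ and then $k\to\infty$ gives a contradiction. $\square$

Note that
$$T_x(\phi+\operatorname{Im}b(x))=d\phi+\operatorname{Im}b(x)\quad\text{in }\mathbb T.\tag{4.2}$$

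**THEOREM 4.2** *Let $f$ be a complex polynomial of degree $d\ge2$ with simple zeros. There is $k_0$ such that*
$$A_k(r)\cap A_{k'}(r')\ne\emptyset\qquad\text{for all }k'>k\ge k_0\text{ and all }r,r'\in Z.$$
*In particular, for such $k$ and $k'$ neither of the regions $A_k(r)$, $A_{k'}(r)$ contains the other.*

**Proof.** Fix $\theta$, $\theta'$ and $\varepsilon>0$ so that the closed arcs of radius $3\varepsilon$ about $\theta$ and $\theta'$ lie in $\Theta_r$ and $\Theta_{r'}$, respectively.

For each $m\ge1$ there are $x_m\in E$ and $\vartheta_m$ with
$$|\vartheta_m-\theta|\le\varepsilon,\qquad T_{x_m}^m(\vartheta_m)=\theta'.$$
Indeed, if $d^m\varepsilon\ge\pi$, any point of $E$ will do, and we use the same point for all these $m$. For each of the remaining $m$, take $\vartheta_m=\theta$ and use the fact that $\arg f'$ takes every value near a zero of $f'$.

Only finitely many distinct points $x_m$ occur. About each of them, fix a disc $V$ as in Lemma 4.1 on which $|b-b(x_m)|<\varepsilon$. Fix also a square $Q\subset\Psi(V)$ with sides parallel to the axes.

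Let $m=k'-k$, and let $B'$ be a constant. For large $k$, uniformly in $m$, there is $u+iv\in Q$ with
$$d^kv+\operatorname{Im}b(x_m)=\vartheta_m\text{ in }\mathbb T,\qquad\operatorname{dist}(d^ju,\ell_j\mathbb Z)\ge B'\quad(j=k,k').$$
This is because the solutions $v$ are $2\pi d^{-k}$ apart, while each condition on $u$ excludes only a proportion $O(1/\ell_j)$ of a side of $Q$. By (4.2), we also have $d^{k'}v+\operatorname{Im}b(x_m)=\theta'$.

Choose $x\in V$ with $\Psi(x)=u+iv$. If $B'$ and then $k$ are large enough, (4.1) and Theorem 3.4 give $S_k(x)\in A_k(r)$ and $S_{k'}(x)\in A_{k'}(r')$. Hence $x$ lies in both regions. The last assertion follows because, for a fixed $k$, the regions of different zeros are disjoint. $\square$

Below, "density" means natural density in the positive integers, and "almost every" refers to planar Lebesgue measure. We use Weyl's metric theorem [10, Chapter 1, §4]: if a real sequence satisfies $\lambda_{k+1}-\lambda_k\ge1$ for all large $k$, then $\{\lambda_kt\}$ is uniformly distributed modulo $1$ for all real $t$ outside a null set.

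**THEOREM 4.3** *Let $f$ be a complex polynomial of degree $d\ge2$ with simple zeros. For almost every $x\in E$, and for every finite word $r_0,\dots,r_{m-1}$ in $Z$, the set*
$$\{k:\ x\in A_{k+j}(r_j)\text{ for }0\le j<m\}$$
*has density $\nu\big(\bigcap_{j=0}^{m-1}T_x^{-j}\Theta_{r_j}\big)$.*

**Proof.** Countably many discs $V$ from Lemma 4.1 cover $E$, so it suffices to treat one. Put $\theta_k=d^k\operatorname{Im}\Psi(x)+\operatorname{Im}b(x)$. By (4.1) and (4.2),
$$\arg S_k(x)=\theta_k+o(1),\qquad\theta_{k+1}=T_x(\theta_k).$$
By (3.1), Weyl's theorem applies both to $\lambda_k=d^k/(2\pi)$ and to $\lambda_k=d^k/\ell_k$. Preimages of null sets under a nonconstant holomorphic function are null. Hence, for almost every $x\in V$:

(i) $\{\theta_k\}$ is uniformly distributed in $\mathbb T$;

(ii) $\{d^k\operatorname{Re}\Psi(x)/\ell_k\}$ is uniformly distributed modulo $1$.

Fix such an $x$. If $\operatorname{dist}(\log|S_k(x)|,\ell_k\mathbb Z)<B$, then the $k$-th term in (ii) is within $O(1/\ell_k)$ of an integer. For each fixed $B$, these $k$ therefore have density zero.

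Given $\varepsilon>0$, choose finite unions of closed arcs $K_r\subset\Theta_r$ with total measure greater than $1-\varepsilon$. Apply Theorem 3.4 to the points $S_k(x)$, using compact neighborhoods of the $K_r$ in $\Theta_r$. Outside a set of $k$ of density zero, $\theta_k\in K_r$ implies $x\in A_k(r)$.

Since $\varepsilon$ is arbitrary, (i) shows that for a set of $k$ of density one there is a zero $r$ with both $\theta_k\in\Theta_r$ and $x\in A_k(r)$. Up to density zero, the set in the theorem is thus
$$\Big\{k:\theta_k\in\bigcap_jT_x^{-j}\Theta_{r_j}\Big\}.$$
The intersection is a finite union of arcs, so (i) completes the proof. $\square$

**COROLLARY 4.4** *For almost every $x\in E$, the following hold.*

*(a) The set of $k$ for which (1.2) converges from $x$ to $r$ has density $\omega_r$, as described in Lemma 3.1. The set of $k$ that yield no zero has density zero.*

*(b) For each zero $r$, the sets $\{k:x\in A_{k+1}(r)\setminus A_k(r)\}$ and $\{k:x\in A_k(r)\setminus A_{k+1}(r)\}$ have the same positive density.*

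*(c) If $f(z)=z^d-\xi$ with $\xi\ne0$, every word of length $m$ has density $d^{-m}$.*

**Proof.** Part (a) is the case $m=1$.

The densities in (b) are $\nu(T_x^{-1}\Theta_r\setminus\Theta_r)$ and $\nu(\Theta_r\setminus T_x^{-1}\Theta_r)$. By (4.2), $T_x$ is conjugate by a rotation to $\phi\mapsto d\phi$, so it preserves $\nu$ and is ergodic. Invariance makes the two densities equal. Ergodicity and $0<\omega_r<1$ make them positive.

For (c), put $\varpi=e^{2\pi i/d}$. Substitution in (3.2) shows that $\gamma_{\theta+2\pi/d}=\varpi\gamma_\theta$, so $\Theta_{\varpi r}=\Theta_r+2\pi/d$. Hence all but finitely many points of $\mathbb T$ have exactly one $T_x$-preimage in each $\Theta_r$. It follows that $\nu(\Theta_r\cap T_x^{-1}Y)=\nu(Y)/d$ for measurable $Y$. Now use induction on $m$. $\square$

The exceptional set of $k$ in part (a) cannot in general be made finite.

**THEOREM 4.5** *Let $f(z)=z^3+z+1$. For almost every $x\in E$, there are infinitely many $k$ for which (1.2), started at $x$, converges to no zero of $f$.*

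**Proof.** The function $g_x(g_x(y))$ vanishes at $(0,0)$. So do its first partial derivatives, because $f''(0)=0$ and $g_0'(0)=0$. Hence there is a small closed disc $D_0$ about $0$, free of zeros of $ff'$, such that $g_x(g_x(y))\in D_0$ for $x,y\in D_0$. Thus $S_k(D_0)\subset D_0$ for every even $k$.

The real trajectory $\gamma_0$ runs from $+\infty$ to the negative real zero, and passes through $0$ at some time $t_*$. Put $\tau=-\frac12\log(2t_*)$. We claim that for some $\delta\in(0,1)$,
$$S_k^{\,n}\big(e^{n\ell_k+\tau+\eta}\big)\in D_0\qquad\text{whenever }k>1/\delta,\ n\ge1,\ |\eta|<\delta.\tag{4.3}$$
To see this, take any sequence of triples $(k,n,\eta)$ with $k\to\infty$ and $\eta\to0$, and let $z$ be the $(n-1)$-st iterate. By (3.6), $z\to\infty$, $\arg z\to0$ and $a_k|z|\to e^\tau$. As in (3.7), $k/|f'(z)|\to t_*$. Lemma 3.3 gives $S_k(z)\to0$, which proves the claim.

Take a disc $V$ as in Lemma 4.1 on which $|b-b_0|<\delta/4$ for a constant $b_0$. Put $k_j=2j^2$ and
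$$F_j=\big\{\psi\in\mathbb C:\operatorname{dist}\big(3^{k_j}\psi+b_0-\tau,\ \ell_{k_j}\mathbb Z+2\pi i\mathbb Z\big)<\delta/2\big\}.$$
If $\Psi(x)\in F_j$ and $j$ is large, then (4.1) and (4.3) show that the $k_j$-step iteration from $x$ is eventually trapped in $D_0$. It therefore suffices to prove that a bounded set $N$ which misses $F_j$ for all $j\ge j_0$ is null.

Tile the plane by the period rectangles of $F_j$, centered at its discs. For large $j$, the set $F_j$ occupies the proportion $p_j=\delta^2/(8\ell_{k_j})$ of each tile. Let $Y_j$ be the union of the tiles that meet $N$. Every point of $Y_{j+1}$ is within $O(3^{-k_{j+1}}\ell_{k_{j+1}})$ of $Y_j\setminus F_j$. Estimating areas tile by tile gives, for large $j$,
$$|Y_{j+1}|\le\big(1-p_j+O(3^{k_j-k_{j+1}}\ell_{k_{j+1}})\big)|Y_j|\le(1-p_j/2)|Y_j|.$$
Since $p_j$ has order $1/\log j$, we have $\sum p_j=\infty$. Thus $|Y_j|\to0$, and $N$ is null. $\square$

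**REMARK 4.6**

(a) Corollary 4.4(b) says that, from almost every escaping point, increasing $k$ by one gains a given solution as often as it loses it. This concerns the actual regions, and does not conflict with sufficient conditions such as those in [1].

(b) These are statements about exact arithmetic. By (3.6) and (4.1), the iteration from $x\in E$ needs at least $(1+o(1))d^kG(x)/\ell_k$ cycles to return to a fixed bounded set. Varying $k$ is therefore not an efficient way to find all zeros.

(c) For a general polynomial, we do not determine the outcomes at points whose chord sequence is bounded and divergent. Section 2 shows that no frequency law can hold at all such points.

## 5 Numerical examples

**EXAMPLE 5.1** Let $f(z)=z^2-1$ and $c=(1-x^{-2})/4$. The elementary substitution $y=x(1-2w)$ gives
$$S_k(x)=x(1-2w_k),\qquad w_0=0,\quad w_{j+1}=w_j^2+c.$$
Hence $x\in E$ exactly when $c$ lies outside the Mandelbrot set [7, 11]. The same recursion appears in each cycle of the majorizing sequence of [1, Lemma 3.1], on setting $w_j=K(r_n^j-q_n)/(1-2K_0q_n)$ in the notation used there.

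The Lipschitz and center-Lipschitz constants of $f'(x)^{-1}f'$ both equal $L=1/|x|$. With $\eta=|f(x)/f'(x)|$, we get $L\eta=2|c|$. If $L\eta\le1/2$, all $k$ give the same zero [6, 12].

For imaginary $x\ne0$ we have $c>1/4$, so $x\in E$, and $L\eta\to1/2$ as $|x|\to\infty$. Thus, for every $h>1/2$, the open set $\{x\in E:L\eta<h\}$ is nonempty. At almost every point of it, the limits $\pm1$ have the block frequencies of a fair coin. So this behavior begins immediately beyond the Kantorovich constant.

The imaginary axis itself is invariant, and no $k$ succeeds there. Hence "almost every" cannot be replaced by "every" in Theorem 4.3.

**EXAMPLE 5.2** Take $f(z)=z^3-\xi$ and $u_0=1$, as in [1, Example 4.2], but now on $\mathbb C$ and with $|\xi+2|\ge10$. Then $y_1=S_1(1)=(\xi+2)/3$ has modulus at least $10/3$. For $|y|\ge|y_1|$,
$$|g_1(y)|\ge\tfrac13|y|^3-2|y|-\tfrac23\ge\tfrac32|y|,$$
so $1\in E$. Scaling converts the problem to $z^3-1$ with starting point $\xi^{-1/3}$, and the local branches of this change preserve null sets. Therefore, for almost every such $\xi$, each cube root is obtained with frequency $1/3$. For a given cube root, the pattern "$k$ misses it and $k+1$ finds it" has frequency $2/9$.

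**EXAMPLE 5.3** The table lists frequencies valid for almost every $x\in E$.

| $f(z)$ | zeros | frequencies |
|---|---|---|
| $z(z-1)(z-i)$ | $0,\ 1,\ i$ | $\frac38,\ \frac5{16},\ \frac5{16}$ |
| $z^3+z+1$ | the real zero; each nonreal zero | $\approx0.3850;\ \approx0.3075$ |
| $(z^2-1)(z^2-4)$ | $-2,\ -1,\ 1,\ 2$ | $\frac16,\ \frac13,\ \frac13,\ \frac16$ |
| $z^d-z$ | $0$; each other zero | $\frac12;\ \frac1{2(d-1)}$ |

The first three rows follow from Lemma 3.1(c) and (d). In the last row, $f'(0)=-1$ while $f'=d-1$ at the other zeros. So $0$ is the only sink on its half circle, which gives $\omega_0=1/2$ and forces the remaining values. Both bounds in Lemma 3.1(b) are therefore sharp in every degree.

## 6 Conclusion

The actual convergence regions of method (1.2) do not form a decreasing family as the order grows. For one real polynomial system, every set of successful $k$ occurs. For every complex polynomial of degree at least two with simple zeros, the regions of a zero are pairwise incomparable for large $k$. From almost every point of the escape set, every zero is found with a positive frequency determined by the polynomial alone. We computed these frequencies for cubics, for binomials $z^d-\xi$ and for polynomials with only real zeros.
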